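\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\GGM}{\mathcal{C}_{\mathcal{G}}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Dr}{\mathcal{D}_n}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vX}{\boldsymbol{X}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\hvar}{\widehat{\operatorname{var}}}
\newcommand{\hcov}{\widehat{\operatorname{cov}}}
\newcommand{\PenPC}{\texttt{PenPC}}

\begin{document}
\title{A Short Proof that \PenPC{} Recovers the Skeletons of High Dimensional Directed Acyclic Graphs}
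\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \PenPC{} algorithm of Ha, Sun and Xie estimates the skeleton of a Gaussian directed acyclic graph (DAG) by penalized regressions followed by partial correlation tests. We give a short, self-contained proof of its consistency when the number of vertices grows exponentially in a power of the sample size. The only probabilistic input is the chi-square tail bound. One comparison of objective values replaces the fixed point theorem and the second-order analysis of the regressions. One identity for Fisher's transformation replaces the distribution theory of sample correlations. Both theorems of the original paper follow at their stated rates, under fewer assumptions. The rate stated there for the two steps combined needs an extra condition on the penalty. We prove a bound that holds without the condition and gives the stated rate with it, and we show by example that the condition cannot be dropped.
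\end{abstract}

\section{Introduction}

Genomic studies measure thousands of variables on a few hundred subjects, and their causal questions are often phrased in terms of a directed acyclic graph (DAG). Observational data do not in general determine the directions of the edges. Under faithfulness they do determine the \emph{skeleton}, the graph obtained by forgetting the directions.

\citet{HSX}, henceforth HSX, introduced \PenPC{} to estimate the skeleton, and studied its consistency for $p=O(\exp\{n^a\})$ variables and $n$ observations, where $0\le a<1$. Their Theorem~1 treats the regressions, their Theorem~2 treats the tests, and their Corollary~2 combines the two. The argument draws on Miranda's fixed point theorem, a second-order characterization of local minimizers, a case analysis of chains, and tail bounds derived from the exact law of the sample correlation.

In this paper we obtain these results without those tools. With high probability, every linear combination of the variables near a pair of vertices has a sample variance close to its true variance, in relative terms. On this one event both steps of the algorithm succeed, for short deterministic reasons.

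Section~2 reviews DAGs and earlier proofs, and Section~3 describes the algorithm. Section~4 states the results, with theorems and corollaries numbered as in the arXiv version of HSX, to which all our comments refer. Section~5 gives two examples that mark the limits of the results, and Section~6 concludes. The proofs are in the Supplementary Materials.

\section{Review of DAG Estimation}

\subsection{Directed Acyclic Graph (DAG)}

Let $\mG$ be a DAG on $V=\{1,\dots,p\}$, with skeleton $\mG^u$. A \emph{chain} is a path in $\mG^u$. An inner vertex of a chain is a \emph{collider} if both of its edges on the chain point to it. A set $\Kr$ \emph{blocks} the chain if it contains an inner non-collider, or if it omits some collider together with all descendants of that collider. It \emph{d-separates} $i$ and $j$ if it blocks every chain between them.

As in HSX, $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and the law of $X$ is Markov and faithful to $\mG$. Thus the density factorizes as $\prod_v f(x_v\mid x_{\mathrm{pa}(v)})$, and the partial correlation $\rho_{ij|\Kr}$ vanishes exactly when $\Kr$ d-separates $i$ and $j$. We scale the variables to have variance one.

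The Gaussian graphical model (GGM) $\GGM$ joins $i$ and $j$ when $(\Sigma^{-1})_{ij}\ne0$, and separation in it implies conditional independence \citep{Lau}. The only chains from $i$ to $j$ left unblocked by $V\setminus\{i,j\}$ are single edges and chains $i\to k\leftarrow j$. Hence $\GGM$ consists of $\mG^u$ and the edges between co-parents.

\subsection{DAG estimation using observational data}

The PC algorithm \citep{SGS} removes edges by testing conditional independence. \citet{KB} proved that it is consistent in high dimensions. They used Fisher's reduction of partial correlations to ordinary ones and Hotelling's formula for the density of the latter, and HSX import the resulting tail bound. \citet{HD} gave a more elementary argument, by perturbing matrix inverses. In the notation of Section~4, it needs $a+2b+2d_1<1$ and control of eigenvalues, so it does not yield Theorem~2.

The first step of \PenPC{} is neighborhood selection \citep{MB} with a concave penalty. HSX follow \citet{FL}: they solve the stationarity equations by a fixed point theorem and then check a second-order condition. The short argument of \citet{FXZ} requires a penalty that is eventually constant, which excludes the log penalty used in \PenPC. The recent analysis of a log penalty by \citet{GGG} uses strong convexity on the true support.

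Several of our ingredients are borrowed. The comparison in Lemma~\ref{lm:min} is a step of the local linear approximation of \citet{ZL}. Conditions on the oracle least squares fit, like those of that lemma, appear in \citet{W09} and \citet{ZZ}. Lemma~\ref{lm:acc} is the usual net argument \citep{Ver}. Deterministic bounds in terms of the relative error of a covariance matrix were developed for regression by \citet{KBBC} and for partial correlations by \citet{KRW}. The monotonicity of Schur complements behind Lemma~\ref{lm:z} is classical. The separating set in Lemma~\ref{lm:sep} and the test level $\alpha_n$ are those of HSX.

Two observations shorten the proof. First, one descent step from a minimizer over a box lands in the interior of the box, and so produces a local minimizer. Second, the absolute value of Fisher's $z$ is half the logarithm of a maximal ratio of variances. Relative errors in variances therefore become additive errors in $|z|$, for all conditioning sets at once.

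\section{Methods}

We observe $n$ independent copies of $X$. The columns $\vx_j$ of the data matrix $\vX$ are centered and scaled so that $\vx_j^\T\vx_j=n$.

\medskip\noindent\textbf{Step 1. (Neighborhood Selection)} For each $i$, take a local minimizer $\hat b_i$ of
\[
Q_i(\beta)=\frac1{2n}\|\vx_i-\vX_{-i}\beta\|_2^2+\sum_{j\ne i}\pi_i(|\beta_j|).
\]
The penalty $\pi_i$ is increasing, concave and continuously differentiable on $[0,\infty)$, with $\pi_i'(0+)>0$. Examples are the log penalty $\lambda_i\log(t+\tau_i)$ and the Lasso $\lambda_it$. Join $i$ and $j$ if $\hat b_{ij}\neq0$ or $\hat b_{ji}\ne0$.

\medskip\noindent\textbf{Step 2. (Tests)} Consider an edge $i-j$ of the graph from Step~1. In that graph, let $\A$ be the set of vertices other than $i,j$ that are adjacent to at least one of them, and let $\B$ be the set adjacent to both. Let $\C$ consist of the vertices of $\A$ whose connected component, once $i$ and $j$ are removed, meets $\B$. Put
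\[
\bPi_{ij}=\{\A\setminus \mathbf D:\ \mathbf D\subseteq\C\}.
\]
Write $z_{ij|\Kr}=\frac12\log\{(1+\rho_{ij|\Kr})/(1-\rho_{ij|\Kr})\}$, and $\hat z_{ij|\Kr}$ for its sample version. Delete the edge if, for $\Kr=\emptyset$ or some $\Kr\in\bPi_{ij}$,
\[
\sqrt{n-|\Kr|-3}\;|\hat z_{ij|\Kr}|\le\Phi^{-1}(1-\alpha/2).
\]
The edges that remain form the estimate $\hat\mG^u$.

This is the procedure defined in Section~3 of HSX and analyzed in their proofs. Their supplementary pseudocode differs from it; see Section~\ref{sec:code}.

\section{Theoretical Properties}

\subsection{Fixed Graphs}

The DAG and $\Sigma$ may depend on $n$. From now on, $\A,\B,\C$ and $\bPi_{ij}$ refer to $\GGM$ unless stated otherwise. Let $S_i$ be the set of neighbors of $i$ in $\GGM$. Gaussian conditioning gives
\[
X_i=\sum_{j\in S_i}b_{ij}X_j+\epsilon_i,\qquad b_{ij}=\rho_{ij|V\setminus\{i,j\}}\,\sigma_i/\sigma_j\ne0,
\]
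where $\epsilon_i$ is independent of $X_{-i}$ and $\sigma_i^2=\var\epsilon_i\le1$. For $S=S_i$ and $S^c=V\setminus(S\cup\{i\})$, put
\[
G_i=\vX_S^\T\vX_S/n,\qquad H_i=\vX_{S^c}^\T\vX_S(\vX_S^\T\vX_S)^{-1}.
\]
For a matrix, $\|\cdot\|_\infty$ is the largest $L_1$ norm of a row. Norms over an empty index set are zero. In the following assumptions, $C_0$ is a constant and all bounds are uniform in $i$.

\begin{itemize}
\item[(A1)] Dimension. $p=O(\exp\{n^a\})$, with $0\le a<1$.
\item[(A2)] Degree. $q=\max_i|S_i|=O(n^b)$, with $0\le b<1$.
\item[(A3)] Signal. $\delta=\frac12\min_{i,\,j\in S_i}|b_{ij}|\gtrsim n^{-d_2}$ and $\|G_i^{-1}\|_\infty\le C_0n^{s_0}$, with $s_0\ge0$ and $0<d_2<(1-a)/2-s_0$.
\item[(A4)] Penalty. $\pi_i'(\delta)\ll n^{-d_2-s_0}$ and $\pi_i'(0+)\gg n^{-1/2+a/2+b}\sqrt{\log n}$.
\item[(A5)] Design. $\|H_i\|_\infty\,\pi_i'(\delta)\le\kappa\,\pi_i'(0+)$ for a constant $0<\kappa<1$, and $\|H_i\|_\infty\le C_0n^b$.
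\item[(A6)] Partial correlations. Each nonzero $\rho_{ij|\Kr}$ with $\Kr\in\bPi_{ij}$ has absolute value at least $c_n$, where $c_n\asymp n^{-d_1}$ and $0<d_1<\min\{(1-a)/2,(1-b)/2\}$.
\end{itemize}

These are the assumptions of HSX with two omissions. We need neither their curvature condition in (A5) nor their upper bound on partial correlations in (A6).

The bounds on $G_i$ and $H_i$ concern the sample. Let $\Dr$ be the event that they hold for all $i$; HSX take this event for granted. In Theorem~\ref{th:1} and the two corollaries, ``except with probability $u$'' means ``on $\Dr$, outside an event of probability at most $u$''. The letter $C$ denotes a positive constant.

Let $\hvar$ and $\hcov$ denote sample variance and covariance, with divisor $n-1$. Call a space $L$ of linear combinations of $X_1,\dots,X_p$ \emph{$\eta$-accurate} if
\begin{equation}\label{eq:acc}
|\hcov(Y,Z)-\cov(Y,Z)|\le\eta\,\|Y\|\,\|Z\|\quad\text{for all }Y,Z\in L,
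\end{equation}
where $\|Y\|^2=\var Y$. The first lemma is our only probability bound.

\begin{lemma}\label{lm:acc}
Let $n\ge2$ and $0<\eta\le1$. A fixed space of dimension at most $d$ fails to be $\eta$-accurate with probability at most $2\cdot9^d\exp\{-n\eta^2/64\}$.
\end{lemma}

The next lemma is deterministic. Fix $i$, suppose that $G_i$ is invertible, and define the least squares fit on $S=S_i$ and its residual scores by
\[
\beta^o=G_i^{-1}\vX_S^\T\vx_i/n,\qquad g^o=\vX_{S^c}^\T(\vx_i-\vX_S\beta^o)/n.
\]

\begin{lemma}\label{lm:min}
Put $r=\|G_i^{-1}\|_\infty\pi_i'(\delta)$ and $\mu=\|g^o\|_\infty+\|H_i\|_\infty\pi_i'(\delta)$. If $\min_{j\in S}|\beta^o_j|>\delta+r$ and $\mu<\pi_i'(0+)$, then $Q_i$ has a local minimizer $\hat\beta$ with support $S$ and $\|\hat\beta_S-\beta^o\|_\infty\le r$.
\end{lemma}

On $\Dr$, (A3) and (A4) give $r=o(n^{-d_2})=o(\delta)$. By (A5), the lemma therefore applies for large $n$ whenever
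\begin{equation}\label{eq:goal}
\min_{j\in S}|\beta_j^o|\ge 3\delta/2\qquad\text{and}\qquad\|g^o\|_\infty<(1-\kappa)\,\pi_i'(0+).
\end{equation}

\begin{theorem}\label{th:1}
Assume (A1)--(A5). Except with probability $O(\exp\{-n^a\log n\})$, every $Q_i$ has a local minimizer $\hat b_i$ such that
\begin{enumerate}
\item[(a)] the support of $\hat b_i$ is $S_i$;
\item[(b)] $\max_{j\in S_i}|\hat b_{ij}-b_{ij}|=o(n^{-d_2})$, uniformly in $i$.
\end{enumerate}
\end{theorem}

Part (a) holds for all $i$ simultaneously, so the next statement is immediate.

\begin{corollary}\label{co:1}
Assume (A1)--(A5). With these local minimizers, Step~1 returns $\GGM$ except with probability $O(\exp\{-n^a\log n\})$.
\end{corollary}

The corresponding bounds in HSX are larger, by factors $\exp\{n^a\}$ and $\exp\{2n^a\}$ respectively. We turn to Step~2, beginning with two facts about the population.

\begin{lemma}\label{lm:sep}
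If $i$ and $j$ are not adjacent in $\mG$, then some member of $\bPi_{ij}$ d-separates them.
\end{lemma}

\begin{lemma}\label{lm:marg}
If $i$ and $j$ are adjacent in $\mG$, then $|\rho_{ij|\emptyset}|\ge|\rho_{ij|\A\setminus\C}|$.
\end{lemma}

Lemma~\ref{lm:marg} covers the test with $\Kr=\emptyset$, which the algorithm always performs but which the proof in HSX leaves out. It can be skipped if (A6) is read as including $\Kr=\emptyset$. All the test statistics are controlled by the following deterministic bound.

\begin{lemma}\label{lm:z}
If the span of $X_i$, $X_j$ and $X_\Kr$ is $\eta$-accurate and $\eta\le1/2$, then $\bigl|\,|\hat z_{ij|\Kr}|-|z_{ij|\Kr}|\,\bigr|\le2\eta$.
\end{lemma}

\begin{theorem}\label{th:2}
Assume (A1), (A2) and (A6), and let $\alpha_n=2\{1-\Phi(\sqrt n\,c_n/2)\}$, which tends to $0$. If Step~2 starts from $\GGM$ and uses level $\alpha_n$, then
\[
\PP(\hat\mG^u=\mG^u)=1-O\bigl(\exp\{-Cn^{1-2d_1}\}\bigr).
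\]
\end{theorem}

Corollary~\ref{co:1} and Theorem~\ref{th:2} together show that \PenPC{} is consistent. Analyzing both steps on a single event gives a better rate, and does not need Theorem~\ref{th:1}. Let $\Lambda_n=\min_i\pi_i'(0+)$.

\begin{corollary}\label{co:2}
Assume (A1)--(A6) and use level $\alpha_n$. There are local minimizers in Step~1 for which \PenPC{} returns $\mG^u$, except with probability
\[
O\bigl(\exp\{-C\min(n^{1-2d_1},\,n\Lambda_n^2)\}\bigr)\to0 .
\]
If $\Lambda_n\gtrsim n^{-d_1}$, this is $O(\exp\{-Cn^{1-2d_1}\})$.
\end{corollary}

For the log penalty, the last condition reads $\tau_i\lesssim\lambda_in^{d_1}$. HSX state the last rate without the condition. Their derivation absorbs a term $\exp\{2n^a-n^a\log n\}$ into $\exp\{-Cn^{1-2d_1}\}$, but since $a<1-2d_1$, the first term is the larger. Section~\ref{sec:rate} shows that the rate itself can fail.

\subsection{Random Graphs}

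Our bounds depend on the model only through the constants and rates in the assumptions. If the DAG is random and the assumptions hold almost surely, as under condition (A2$'$) of HSX, the results follow by conditioning on the model.

\section{Examples}

Neither example is used in the proofs.

\subsection{The term $n\Lambda_n^2$ cannot be removed}\label{sec:rate}

For independent standard normal $e_1,\dots,e_4$, let $P_{\beta,\gamma}$ be the law of
\[
X_1=e_1,\quad X_2=\beta X_1+e_2,\quad X_3=X_1+X_2+e_3,\quad X_4=X_3+\gamma X_1+e_4.
\]
Rescaling these variables does not affect the standardized data. Take the true law to be $P=P_{1/2+1/n,\,0}$, and use the Lasso with $\lambda=n^{-1/2}\log n$. Set $a=b=s_0=0$ and $d_1=d_2=1/4$.

We first check the assumptions. The off-diagonal entry of the precision matrix of $(X_1,X_2)$ is $-\beta$ marginally, $1-\beta$ given $X_3$ or $(X_3,X_4)$, and $(1+\gamma)/2-\beta$ given $X_4$. Near $\beta=1/2$ and with $\gamma=0$, the partial correlations of all other pairs are bounded away from zero, except those that vanish because $3$ separates $4$ from $1$ and $2$. So $P$ is faithful for large $n$, and the only small nonzero partial correlation is $\rho_{12|4}$. Since $\bPi_{12}=\{\emptyset,\{3\}\}$, (A6) holds.

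The rows of the matrices $H_i$ converge in probability to $(0,\rho_{34})$, $\rho_{13}$ or $\rho_{23}$, evaluated under $P_{1/2,0}$. Hence $P(\Dr)\to1$ for suitable $\kappa$ and $C_0$. The remaining assumptions, including the two we omitted, are immediate.

Fix any sequence of levels tending to $0$. Let $F$ be the event that $\Dr$ holds and \PenPC{} does not return the skeleton of $P$. Put $P'=P_{(1+\gamma)/2,\,\gamma}$, where $\gamma$ is a large constant multiple of $\lambda$. Under $P'$ we have $\rho_{12|4}=0$ and
\[
\rho_{14}-\rho_{13}\rho_{34}=\gamma\,\var(X_1\mid X_3)/\|X_4\|\ge3\lambda .
\]
If $\hat b_{41}=\hat b_{42}=0$, the Lasso optimality conditions give $|\hat\rho_{34}-\hat b_{43}|\le\lambda$ and $|\hat\rho_{14}-\hat b_{43}\hat\rho_{13}|\le\lambda$, whence $|\hat\rho_{14}-\hat\rho_{13}\hat\rho_{34}|\le2\lambda$. Sampling errors are $O_P(n^{-1/2})=o_P(\lambda)$. So with $P'$-probability tending to one, Step~1 joins $4$ to $1$ or $2$.

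In that case, either Step~1 has already missed a true edge, or $\{4\}$ is a candidate set for the edge $1-2$. The statistic of that test is $O_P(1)$ under $P'$ and its critical value diverges, so the edge is deleted with probability tending to one. Also $P'(\Dr)\to1$, and therefore $P'(F)\to1$.

The Kullback--Leibler divergence between the two samples is $\frac n2\{(\gamma/2-1/n)^2+\gamma^2\}=O(\log^2n)$. By the data processing inequality, it is at least $P'(F)\log\{1/P(F)\}-\log2$. Thus
\[
P(F)\ge\exp\{-O(\log^2n)\}.
\]
This rules out the rate $\exp\{-Cn^{1/2}\}$ stated in HSX, and it matches Corollary~\ref{co:2} up to the constant in the exponent.

\subsection{The candidate sets must be kept fixed}\label{sec:code}

The supplementary pseudocode of HSX recomputes $\A$ and $\C$ after deleting edges. That variant can fail even with error-free tests. Consider the DAG with edges
\[
i\leftarrow u\to j,\qquad i\to w\leftarrow j,\qquad i\to k_1\leftarrow k_2\to k_3\leftarrow j .
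\]
The marginal tests delete the co-parent edges $i-k_2$ and $j-k_2$. For the edge $i-j$ we then have $\A=\{u,w,k_1,k_3\}$ and $\C=\{u,w\}$. Every candidate set contains $k_1$ and $k_3$ and omits $k_2$, so the third chain is never blocked and the false edge survives.

\section{Conclusions}

The consistency of \PenPC{} follows from a chi-square tail bound and a few deterministic lemmas. The curvature condition on the penalty and the upper bound on partial correlations are unnecessary. As in HSX, the guarantees for Step~1 concern the existence of suitable local minimizers. We make no claim about which minimizer a numerical method finds, or about tuning by the extended BIC.

\begin{thebibliography}{99}
\bibitem[Fan and Lv(2011)]{FL} Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. \emph{IEEE Trans. Inform. Theory} 57, 5467--5484.
\bibitem[Fan et al.(2014)]{FXZ} Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} 42, 819--849.
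\bibitem[Ghosh et al.(2026)]{GGG} Ghosh, S., Gupta, S. and Ghosh, S. (2026). L-PASSO: adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092.
\bibitem[Ha et al.(2014)]{HSX} Ha, M. J., Sun, W. and Xie, J. (2014). PenPC: a two-step approach to estimate the skeletons of high dimensional directed acyclic graphs. arXiv:1405.1603. Journal version: \emph{Biometrics} 72 (2016), 146--155.
\bibitem[Harris and Drton(2012)]{HD} Harris, N. and Drton, M. (2012). PC algorithm for Gaussian copula graphical models. arXiv:1207.0242.
\bibitem[Kalisch and B\"uhlmann(2007)]{KB} Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{J. Mach. Learn. Res.} 8, 613--636.
\bibitem[Kuchibhotla et al.(2019)]{KBBC} Kuchibhotla, A. K., Brown, L. D., Buja, A. and Cai, J. (2019). All of linear regression. arXiv:1910.06386.
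\bibitem[Kuchibhotla et al.(2020)]{KRW} Kuchibhotla, A. K., Rinaldo, A. and Wasserman, L. (2020). Berry--Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.
\bibitem[Lauritzen(1996)]{Lau} Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\bibitem[Meinshausen and B\"uhlmann(2006)]{MB} Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. \emph{Ann. Statist.} 34, 1436--1462.
\bibitem[Spirtes et al.(2000)]{SGS} Spirtes, P., Glymour, C. and Scheines, R. (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wainwright(2009)]{W09} Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.
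\bibitem[Wainwright(2019)]{W19} Wainwright, M. J. (2019). \emph{High-Dimensional Statistics}. Cambridge University Press.
\bibitem[Zhang and Zhang(2012)]{ZZ} Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.} 27, 576--593.
\bibitem[Zou and Li(2008)]{ZL} Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.} 36, 1509--1533.
\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proofs}

In the proofs of the theorems and of Corollary~\ref{co:2}, $n$ is large. When $i$ is fixed we drop it from $S_i,G_i,H_i,Q_i$ and $\pi_i$. We write $s_k^2=\hvar X_k$.

\subsection{Proof of Lemma~\ref{lm:acc}}

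Let $\Delta$ be the operator norm of the symmetric form $\hcov-\cov$ on $(L,\|\cdot\|)$, so that \eqref{eq:acc} says $\Delta\le\eta$. By comparing volumes, a maximal $1/4$-separated subset $N$ of the unit sphere has at most $9^d$ points. Approximating a unit vector that attains $\Delta$ by a point of $N$ gives
\[
\Delta\le\max_{Y\in N}|\hvar Y-1|+\Delta/2 .
\]
For each $Y\in N$ we have $(n-1)\hvar Y\sim\chi^2_{n-1}$. The Chernoff bound is $\PP(|\chi^2_m/m-1|>u)\le2e^{-mu^2/8}$ for $0<u<1$ \citep[Example 2.11]{W19}. Apply it with $u=\eta/2$ and $m=n-1\ge n/2$, and sum over $N$. \qed

\subsection{Proof of Lemma~\ref{lm:min}}

Choose $h>0$ so small that $\min_j|\beta_j^o|\ge\delta+r+h$ and $\pi(t)\ge\pi(0)+\mu t$ on $[0,h]$. Let $\beta$ minimize $Q$ over the compact box
\[
\|\beta_S-\beta^o\|_\infty\le r+h,\qquad\|\beta_{S^c}\|_\infty\le h .
\]
Throughout the box, each coordinate in $S$ has constant sign and absolute value at least $\delta$. Define
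\[
v_j=\operatorname{sgn}(\beta_j)\,\pi'(|\beta_j|)\quad(j\in S),\qquad\hat\beta_S=\beta^o-G^{-1}v,\qquad\hat\beta_{S^c}=0 .
\]
Since $\|v\|_\infty\le\pi'(\delta)$, we have $\|\hat\beta_S-\beta^o\|_\infty\le r$. So $\hat\beta$ has support $S$ and lies in the interior of the box.

The vector $\vX_{-i}^\T(\vx_i-\vX_{-i}\hat\beta)/n$ equals $v$ on $S$. On $S^c$ it equals $g^o+Hv$, whose entries are at most $\mu$ in absolute value. Let $\ell$ be the quadratic part of $Q$. The convexity of $\ell$, the concavity of $\pi$ and the choice of $h$ give, respectively,
\begin{align*}
\ell(\beta)-\ell(\hat\beta)&\ge-v^\T(\beta_S-\hat\beta_S)-\mu\|\beta_{S^c}\|_1,\\
\textstyle\sum_{j\in S}\{\pi(|\beta_j|)-\pi(|\hat\beta_j|)\}&\ge v^\T(\beta_S-\hat\beta_S),\\
\textstyle\sum_{k\in S^c}\{\pi(|\beta_k|)-\pi(0)\}&\ge\mu\|\beta_{S^c}\|_1 .
\end{align*}
Adding, $Q(\beta)\ge Q(\hat\beta)$. Thus the interior point $\hat\beta$ also minimizes $Q$ over the box. \qed

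\subsection{Proof of Theorem~\ref{th:1}}

Take $\eta=12(n^{a-1}\log n)^{1/2}$. By Lemma~\ref{lm:acc}, the planes spanned by $X_k$ and $\epsilon_i$, for $k\ne i$, are all $\eta$-accurate outside an event of probability at most $162p^2\exp\{-2n^a\log n\}=O(\exp\{-n^a\log n\})$. Suppose that they are and that $\Dr$ holds, and fix $i$. Then $s_k=1+O(\eta)$ and
\[
\xi_k=\hcov(X_k,\epsilon_i)/(s_ks_i)=O(\eta)\qquad(k\neq i).
\]
On the scale of the standardized data, the true coefficients are $b_j^*=b_{ij}s_j/s_i$ for $j\in S$, and $\xi=\vX_{-i}^\T(\vx_i-\vX_Sb^*)/n$. Hence
\[
\beta^o=b^*+G^{-1}\xi_S,\qquad g^o=\xi_{S^c}-H\xi_S .
\]
So $\|g^o\|_\infty=O(n^b\eta)=o(\pi'(0+))$ by (A4), and $\|\beta^o-b^*\|_\infty=O(n^{s_0}\eta)$.

The entries of $G\beta^o$ are sample correlations, so $\beta^o$ and hence $b^*$ have entries $O(n^{s_0})$. Since $b_{ij}=b_j^*\{1+O(\eta)\}$, (A3) gives
\[
\max_{j\in S}|\beta^o_j-b_{ij}|=O(n^{s_0}\eta)=o(n^{-d_2}).
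\]
Thus \eqref{eq:goal} holds. Lemma~\ref{lm:min} gives (a), and gives (b) because $r=o(n^{-d_2})$. \qed

\subsection{Proof of Lemma~\ref{lm:sep}}

Let $W$ consist of the common children of $i$ and $j$ and their descendants, and put $\Kr=\A\setminus W$. By acyclicity, $i,j\notin W$. The common children lie in $\B$, and directed paths from them avoid $i$ and $j$. So $\A\cap W\subseteq\C$, and $\Kr\in\bPi_{ij}$.

Consider a chain $i,k_1,k_2,\dots$ ending at $j$. If it meets $W$, take the vertex of $W$ on the chain that comes last in a topological order. This vertex is a collider, and it and its descendants lie in $W$, so the chain is blocked.

If the chain avoids $W$, then $k_1\in\Kr$, so the chain is blocked unless $i\to k_1\leftarrow k_2$. In that case $k_2\ne j$, because $k_1\notin W$. Then $k_2$ is an inner non-collider and a co-parent of $i$. It lies in $\Kr$ and blocks the chain. \qed

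\subsection{Proof of Lemma~\ref{lm:marg}}

Say $i\to j$. Remove $i$ and $j$ from $\GGM$, and let $R$ be the union of the components that miss $\B$. The set $\A\setminus\C=\A\cap R$ separates $\{i,j\}$ from the rest of $R$ in $\GGM$, so $\rho_{ij|\A\setminus\C}=\rho_{ij|R}$.

Let $F$ be the product of those factors $f(x_v\mid x_{\mathrm{pa}(v)})$ that involve a vertex of $R$. The vertices of a factor are pairwise adjacent in $\GGM$. So each factor of $F$ involves only $R$ and at most one of $i,j$. The density of $(X_i,X_j,X_R)$ therefore has the form $\phi(x_i,x_j)F$, and that of $(X_i,X_j)$ is $\phi\int F\,dx_R$.

The factor of $j$ involves $i$, so it is not in $F$. Hence $x_j$ enters $F$ only through factors of descendants of $j$ in $R$. The children of such descendants are again in $R$, so these factors integrate to one in reverse topological order. Thus neither $\log F$ nor $\log\int F\,dx_R$ has a term in $x_ix_j$.

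It follows that conditioning on $X_R$ leaves the off-diagonal entry of the precision matrix of $(X_i,X_j)$ unchanged. Conditioning cannot decrease the diagonal entries, so $|\rho_{ij|R}|\le|\rho_{ij|\emptyset}|$. \qed

\subsection{Proof of Lemma~\ref{lm:z}}

Let $f(u,v)=\min_w\var(uX_i+vX_j+w^\T X_\Kr)$, the quadratic form of the conditional covariance matrix. After rescaling $u$ and $v$, it is $u^2+2\rho uv+v^2$ with $\rho=\rho_{ij|\Kr}$. Therefore
\begin{equation}\label{eq:z}
e^{2|z_{ij|\Kr}|}=\frac{1+|\rho|}{1-|\rho|}=\max_{(u,v)\ne0}\frac{f(u,v)}{f(u,-v)} .
\end{equation}
The same identity links $\hat z_{ij|\Kr}$ to the form $\hat f$ defined with $\hvar$. Minimizing over $w$ preserves inequalities, so $(1-\eta)f\le\hat f\le(1+\eta)f$. By \eqref{eq:z}, $|\hat z_{ij|\Kr}|$ and $|z_{ij|\Kr}|$ differ by at most $\frac12\log\{(1+\eta)/(1-\eta)\}\le2\eta$. \qed

\subsection{Proof of Theorem~\ref{th:2}}

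Let $\Er(\eta)$ be the event that, for all $i$ and $k$, the span of the variables indexed by $\{i,k\}\cup S_i\cup S_k$ is $\eta$-accurate. By Lemma~\ref{lm:acc}, (A1) and (A2),
\begin{equation}\label{eq:E}
\PP\{\Er(\eta)^c\}\le2p^2\,9^{2q+2}e^{-n\eta^2/64}\le e^{-n\eta^2/128}\qquad\text{if }n\eta^2\gg n^a+n^b .
\end{equation}
By (A6), this applies to $\eta=c_n/6$. It remains to show that Step~2 succeeds on $\Er(c_n/6)$.

Each test compares $|\hat z_{ij|\Kr}|$ with the cutoff $(c_n/2)\sqrt{n/(n-|\Kr|-3)}$. Since $|\Kr|\le2q=o(n)$, the cutoff lies strictly between $c_n/3$ and $2c_n/3$. By Lemma~\ref{lm:z}, $|\hat z_{ij|\Kr}|$ is within $c_n/3$ of $|z_{ij|\Kr}|$.

For an edge of $\mG^u$, faithfulness, (A6) and Lemma~\ref{lm:marg} give $|z_{ij|\Kr}|\ge|\rho_{ij|\Kr}|\ge c_n$ in every test, so the edge is kept. For any other edge of $\GGM$, Lemma~\ref{lm:sep} supplies a test with $z_{ij|\Kr}=0$, so the edge is deleted. \qed

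\subsection{Proof of Corollary~\ref{co:2}}

Take $\eta=(1-\kappa)\min(c_n,\Lambda_n)/16$. By (A4) and (A6), $n\eta^2\gg n^a+n^b$, so \eqref{eq:E} gives the stated probability. On $\Er(\eta)\subseteq\Er(c_n/6)$, Step~2 turns $\GGM$ into $\mG^u$. It suffices to check \eqref{eq:goal} on $\Er(\eta)\cap\Dr$, since Lemma~\ref{lm:min} then shows that Step~1 can return $\GGM$.

Fix $i$, and let $Y=\sum_{j\in S}w_jX_j$ be the sample least squares fit of $\epsilon_i$ on $X_S$, with the intercept dropped. Then
\[
\beta_j^o=(b_{ij}+w_j)s_j/s_i,\qquad g_k^o=\hcov(X_k,\epsilon_i-Y)/(s_ks_i).
\]
The bound \eqref{eq:acc} is uniform over each space, so we may apply it to $Y$, treating $w$ as fixed. This gives
\[
(1-\eta)\|Y\|^2\le\hvar Y=\hcov(Y,\epsilon_i)\le\eta\|Y\|\sigma_i,\qquad\text{so}\qquad\|Y\|\le2\eta\sigma_i .
\]
Consequently, for $k\in S^c$,
\[
|g_k^o|\le\frac{\eta+(1+\eta)\,2\eta}{1-\eta}\le8\eta<(1-\kappa)\,\pi'(0+).
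\]

For $j\in S$, the set $\A\in\bPi_{ij}$ separates $\{i,j\}$ from all other vertices in $\GGM$. So $\rho_{ij|V\setminus\{i,j\}}=\rho_{ij|\A}$, and (A6) gives $|b_{ij}|\ge c_n\sigma_i/\sigma_j$. Also $\|Y\|\ge|w_j|\sigma_j$, because $\sigma_j^2$ is the residual variance of $X_j$ given all other variables. Hence
\[
|w_j|\le2\eta\sigma_i/\sigma_j\le|b_{ij}|/8 .
\]
Finally $s_j/s_i\ge\sqrt{15/17}>6/7$, since $\eta\le1/16$. So $|\beta_j^o|\ge\frac78\cdot\frac67\cdot2\delta=3\delta/2$, and \eqref{eq:goal} holds. \qed

\end{document}
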